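\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\bar\xi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{Tr}

\title{Exact Outlier-Robust Volume Minimization in Polynomial Time\\
under a Low-Degree Poincar\'e Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
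This paper studies the computation of \emph{volume minimization} (VolMin)-based
matrix factorization when the inliers are noiseless and up to $m$ columns are
arbitrary. If the inliers remain sufficiently scattered after any $m$ of them are
deleted, the true simplex is the smallest one that misses at most $m$ columns.
We show that this simplex can be found exactly in randomized polynomial time, for
unbounded rank, under two further assumptions. Each facet contains a fraction
$\alpha$ of the columns as inliers, which is automatic if $m\ge\lfloor\alpha
L\rfloor$ for $L$ columns. The inliers satisfy a Poincar\'e-type inequality with
constant $\kappa$ for polynomials of degree $O(1/\alpha^2)$; degree four suffices
if $\alpha>2/3$. The exponent of the running time depends only on $\alpha$ and
$\kappa$, and it is large. No pure pixels, independence, scattering margin or
prior dimensionality reduction are needed, and the bound $m$ on the number of
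outliers is sharp. The proof rests on a result of wider scope: every affine
subspace spanned by a constant fraction of the columns, taken from a set that
satisfies the inequality, can be listed exactly in polynomial time, whatever the
other columns are.
\end{abstract}

\section{Introduction}
In hyperspectral unmixing and in document clustering, each data vector is modeled
as a convex combination of $K$ unknown basis vectors. Volume minimization (VolMin)
estimates these vectors by the vertices of the smallest enclosing simplex. Fu
\emph{et al.}~\cite{fu15} and Lin \emph{et al.}~\cite{lin15} proved that the
estimate is exact when the coefficients are \emph{sufficiently scattered}. This
condition allows every data vector to be far from every vertex.

Fu, Huang, Yang, Ma and Sidiropoulos~\cite{fu16} singled out two obstacles to using
this theory. The criterion is nonconvex, and one outlier can ruin it. They also
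observed that outliers damage the dimensionality reduction (DR) step on which
earlier methods such as SISAL~\cite{sisal} depend. Their algorithm avoids DR and
downweights outliers, but its analysis concerns stationary points only. This leaves
a basic question: when can the true simplex be \emph{computed} from heavily mixed
and corrupted data?

The polynomial-time methods in the literature use additional structure. Examples
are pure pixels~\cite{agkm}, subset separability~\cite{gezou}, a Dirichlet or uniform
law~\cite{lda,agr}, and small cross-moments of the coefficients~\cite{bks}.
Outlier-robust results are available for independent components~\cite{kss,jkv}.
Methods that work under general geometric conditions~\cite{mvie,ag} enumerate the
facets of the data hull or solve integer programs, and have no polynomial bound in
$K$. The recent noise analysis of~\cite{bgs} assumes that a global minimizer of
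the volume is given.

One can also view each facet as a subspace hidden among outliers. Without
assumptions on the data, such problems are small-set-expansion hard~\cite{hm}.
List-decodable subspace recovery~\cite{ry,bk} achieves small error when the points
in the subspace are certifiably anti-concentrated. That typically fails here,
because many points of one facet lie on a second facet as well. Without
anti-concentration, the guarantee of~\cite{bk} is a Frobenius error $O(1/\alpha)$
at inlier fraction $\alpha$, which does not locate a hyperplane.

\bigskip
\noindent{\bf Contributions}
We give a randomized polynomial-time algorithm that solves VolMin exactly in the
presence of outliers (Theorem~\ref{thm:volmin}). The inliers must be noiseless,
each facet must hold a constant fraction of the data, and a low-degree
Poincar\'e-type inequality must hold with a bounded constant. Beyond this we assume
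only the standard scattering condition, in the form that survives the deletion of as
many inliers as there are outliers. The algorithm works in the original data space
and finds $K$ by itself. We know of no earlier polynomial-time guarantee for such a
class of data, even without outliers. A variant replaces scattering by a condition
on the facets alone (Theorem~\ref{thm:facet}).

Both results follow from Theorem~\ref{thm:flats}, which lists all heavily
populated affine subspaces of a set satisfying the inequality. It requires no
anti-concentration and no gap between the points on a subspace and those near it.
As an example, we recover the basis despite a constant fraction of outliers from
random data in which no abundance exceeds $(2+\delta)/K$, for any fixed
$\delta>0$. With $\delta=0$, sufficient scattering is impossible.

Several ingredients come from earlier work. We use the filters of robust
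statistics~\cite{dkk,dks}; Appell polynomials, whose variance under a Poincar\'e
inequality was exploited by Liu and Li~\cite{liuli}; random tensor
contractions~\cite{mss,hs}; and moments conditioned on
slices~\cite{sir,dikz}. Our reweighting step is a low-rank relative of the scalings
of Tyler and Forster~\cite{tyler,forster,hm}. Selecting facets by an inscribed
ellipsoid is due to Lin \emph{et al.}~\cite{mvie}. The new steps are a regression
procedure that accepts arbitrary responses without anti-concentration, and a way
to obtain an exact subspace from a bounded number of constant-accuracy
regressions.

\medskip
\noindent\emph{Notation}:
Sets of data points are multisets. $\E_\cG$, $\Var_\cG$ and $\Cov_\cG$ refer to the
uniform law on $\cG$. A \emph{flat} is an affine subspace, and $\aff$ is the affine
hull. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
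of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the spectral norm. The tensor of
$j$th derivatives of $f$ is $\nabla^jf$. \emph{Whitened coordinates} of a set or a
law are affine coordinates $\xi$ on its affine hull with mean zero and identity
covariance. Inputs are rational, and ``polynomial'' refers to their bit length.

\section{The Trimmed VolMin Criterion and Exact Recovery}
In this section, we recall the model and its identifiability condition. We then
introduce the regularity assumption and state the main results.

\subsection{Background}
We observe $x[1],\dots,x[L]\in\R^M$. At most $m$ of these columns are arbitrary,
where $m$ is known. The others, called \emph{inliers}, satisfy
\begin{equation}\label{eq:model}
x[\ell]=As[\ell],\qquad s[\ell]\ge0,\qquad \one^Ts[\ell]=1 .
\end{equation}
Here $A\in\R^{M\times K}$ has full column rank and $K\ge3$. Let $S$ be the matrix
of the inlier coefficients. The \emph{trimmed VolMin} criterion is
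\begin{equation}\label{eq:trim}
\min_{B\in\R^{M\times K}}\ \vol(\conv(B))\qquad
\text{s.t. at most $m$ columns lie outside }\conv(B).
\end{equation}

\begin{Def}\label{def:ssc}
$S$ is \emph{sufficiently scattered} if every $y$ with $S^Ty\ge0$ either satisfies
$\one^Ty>\|y\|$ or is a nonnegative multiple of a unit vector $e_i$. It is
\emph{$m$-scattered} if this remains true after deleting any $m$ or fewer columns.
\end{Def}

The first condition is the one in~\cite{hss}. It is equivalent to the purity
condition $\gamma>1/\sqrt{K-1}$ of~\cite{lin15}; see~\cite{fu16,bgs}.

If $S$ is $m$-scattered, then $A$ is the only solution of \eqref{eq:trim}, up to
permutation. This is the argument of~\cite{fu15}. A feasible $B$ encloses a
sufficiently scattered set of inliers, with coefficients $S'$. Hence $A=BQ$ with
$QS'\ge0$ and $\one^TQ=\one^T$. The rows $q_i$ of $Q$ satisfy
$|\det Q|\le\prod_i\|q_i\|\le\prod_i\one^Tq_i\le1$, and equality holds only for
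permutation matrices.

\subsection{Regular Data}
\begin{Def}\label{def:reg}
Let $\kappa\ge1$ and $t\ge2$. A finite set or a probability law is
\emph{$(\kappa,t)$-regular} if, in its whitened coordinates, every polynomial $f$
of degree at most $t$ satisfies
\begin{equation}\label{eq:reg}
\Var f(\xi)\ \le\ \kappa\sum_{j=1}^t\E\|\nabla^jf(\xi)\|^2 .
\end{equation}
\end{Def}

This is weaker than the Poincar\'e inequality, which keeps only the term $j=1$ and
applies to all smooth $f$. Regularity is affinely invariant, so for the inliers it
is a property of $S$ and not of $A$. For a given finite set and fixed $t$, it can be
checked by a generalized eigenvalue computation. Examples are given in
Section~\ref{sec:ex}.

For $0<\alpha\le1$, the degree that we need is
\[
t(\alpha)=4\quad\text{if }\alpha>2/3,\qquad\qquad
t(\alpha)=2\lceil50/\alpha^2\rceil\quad\text{otherwise.}
\]

\subsection{Exact Recovery}
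\begin{Theorem}\label{thm:volmin}
Fix $\alpha\in(0,1]$ and $\kappa\ge1$. There is a randomized polynomial-time
algorithm that, given the columns and $m$, returns $A$ up to permutation with
probability at least $1-2^{-L}$ whenever
\begin{enumerate}
\item[i)] $S$ is $m$-scattered;
\item[ii)] every row of $S$ has at least $\alpha L$ zeros; and
\item[iii)] the inliers are $(\kappa,t(\alpha))$-regular.
\end{enumerate}
In particular, it solves Problem~\eqref{eq:trim}. If $m\ge\lfloor\alpha L\rfloor$,
then ii) follows from i).
\end{Theorem}

Scattering can be exchanged for a robust condition of the kind studied
in~\cite{ag}. Call a hyperplane of $\aff(A)$ \emph{$j$-spanned} if the inliers on
it still span it after any $j$ or fewer of them are deleted.

\begin{Theorem}\label{thm:facet}
Fix $\alpha$ and $\kappa$. Suppose that the inliers are
$(\kappa,t(\alpha))$-regular, that each facet hyperplane of $\conv(A)$ contains at
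least $\alpha L+2m$ inliers and is $2m$-spanned, and that no other hyperplane of
$\aff(A)$ is $m$-spanned. Then $A$ can be recovered up to permutation in randomized
polynomial time, with probability at least $1-2^{-L}$.
\end{Theorem}

Both theorems rest on the following statement, which does not refer to a simplex.

\begin{Theorem}\label{thm:flats}
Fix $\alpha$ and $\kappa$. There is a randomized polynomial-time algorithm that
takes $L\ge2$ rational points and returns a list of $L^{O(1)}$ flats. With
probability at least $1-2^{-L}$, the list contains $\aff(\cF)$ whenever
$|\cF|\ge\alpha L$ and $\cF$ is contained in a $(\kappa,t(\alpha))$-regular subset
$\cI$ of the input.
\end{Theorem}

The proofs are in Appendices~\ref{app:flats} and~\ref{app:main}. In
Theorem~\ref{thm:flats}, the points outside $\cI$ may form the majority.

\begin{Remark}
The number of outliers in Theorem~\ref{thm:volmin} cannot be raised by one. Take
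$m+1$ copies of each of $K+1$ linearly independent vectors. Any $K$ of the vectors
explain these data with $m+1$ outliers. The corresponding inliers are
$m$-scattered, and they satisfy ii) and iii) with constants that do not depend on
$m$.
\end{Remark}

\begin{Remark}
The theorems concern growing $K$, since for fixed $K$ one can try all $K$-tuples of
columns. Our exponents are independent of $K$, $M$ and $A$, but they are far too
large for practical use. A bounded $\kappa$ also excludes materials that occur in a
vanishing fraction of the pixels. Noisy inliers are not covered.
\end{Remark}

\section{Finding Heavy Flats via Filtering and Reweighting}\label{sec:alg}
We now describe the algorithm of Theorem~\ref{thm:flats}. Fix $\cF\subseteq\cI$ as
in that theorem and put $t=t(\alpha)$. Let $\alpha_0=2/3$ if $\alpha>2/3$ and
$\alpha_0=0.7\alpha$ otherwise, and set
\[
\sigma=(\alpha-\alpha_0)/10 .
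\]
A \emph{constant} is a positive number that depends only on $\alpha$ and $\kappa$.
We say that one can \emph{guess} an object if a randomized polynomial-time
procedure outputs it with probability $L^{-O(1)}$. A constant number of successive
guesses is again a guess. Our goal is to guess $\aff(\cF)$.

Ranks, spans and incidences are computed in exact rational arithmetic. Square
roots, eigenvectors and Gaussian variables are computed to polynomially many bits.
They enter only through inequalities with constant slack, and each round passes
only a subset of the input to the next. We therefore omit rounding from the
notation.

\subsection{Filtering}
Let $\xi$ be whitened coordinates of a set $\cG$. Its \emph{Appell tensors} are the
symmetric tensors $\Psi_j(\xi)$ defined by
\begin{equation}\label{eq:appell}
\frac{e^{\theta^T\xi}}{\E_\cG\,e^{\theta^T\xi}}
=\sum_{j\ge0}\frac{\langle\Psi_j(\xi),\theta^{\otimes j}\rangle}{j!}.
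\end{equation}
Thus $\Psi_0=1$, $\Psi_1=\xi$, $\Psi_2=\xi\xi^T-I$, and $\E_\cG\Psi_j=0$ for
$j\ge1$. We call $\cG$ \emph{$\Lambda$-tame} if
\begin{equation}\label{eq:tame}
\E_\cG\langle\Psi_j,T\rangle^2\le\Lambda^2\|T\|^2
\qquad\text{for all $j\le t$ and all tensors $T$ of order $j$.}
\end{equation}

\begin{Lemma}\label{lem:sub}
Let $\cI$ be $(\kappa,t)$-regular, and let $\cB\subseteq\cI$ omit at most a fraction
$1/(100\kappa)$ of it. Then $\Cov_\cB\succeq\frac12\Cov_\cI$, and $\cB$ is
$(\kappa',t)$-regular for some $\kappa'=\kappa'(\kappa,t)$.
\end{Lemma}

\begin{Lemma}\label{lem:filter}
For a constant $\Lambda\ge1$, one can guess a $\Lambda$-tame subset $\cG_0$ of the
input with $|\cI\setminus\cG_0|\le\sigma L$ and $\aff(\cI)\subseteq\aff(\cG_0)$.
\end{Lemma}

The set $\cG_0$ may still contain outliers. This does no harm, because only
\eqref{eq:tame} is used from now on. Let $\Pb$ and $\E$ refer to the uniform law on
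$\cG_0$, and call $\Pb(\cB)$ the \emph{mass} of $\cB$. Let $\xi\in\R^d$ be whitened
coordinates of $\cG_0$, and put $\bx=(1,\xi)$. Then $d<L$ and $\E\,\bx\bx^T=I$.

\subsection{Regression with Arbitrary Responses}
A projection that is concentrated on a short interval cannot have Gaussian
moments. The next lemma turns this fact into a search direction.

\begin{Lemma}\label{lem:dir}
There is a constant $h\le1$ such that, for every constant $p$, the following holds
with some constant $c$. Let $\cB\subseteq\cG_0$ have mass at least $p$. Let $v$ be
a unit vector such that $v^T\xi$ lies in an interval of length $2h$ on at least a
fraction $\alpha-7\sigma$ of $\cB$. Then, given $\cB$, one can guess a unit vector
$u$ with $u^Tv\ge c$.
\end{Lemma}

We apply it to the points on which the current regression residual is nearly
constant.

\begin{Lemma}\label{lem:regress}
Let $\delta<1$ be a constant and let $z:\cG_0\to\R$ be arbitrary. Suppose that
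$\|w\|\le1$ and that $|z-w^T\bx|\le h\delta/4$ on a set of mass at least
$\alpha-4\sigma$. Then, given $z$, one can guess $\hat w$ with
$\|\hat w-w\|\le\delta$.
\end{Lemma}

\subsection{Reweighting}
Lemma~\ref{lem:regress} has constant accuracy, and we can afford only a constant
number of calls to it. However, points may approach $\aff(\cF)$ at a great many
different scales. We pass through these scales deterministically.

Only a few directions ever need rescaling. For symmetric $N$, \eqref{eq:tame} with
$j=1,2$ gives $\Var(\bx^TN\bx)\le9\Lambda^2\|N\|^2$. Put
$r=\lceil144\Lambda^2/\alpha\rceil$. For every unit vector $w$ and every orthogonal
projector $\Pi$ of rank $r$, it follows that
\begin{equation}\label{eq:few}
\E(w^T\bx)^4\le10\Lambda^2,\qquad
\Pb\big(\|\Pi\bx\|^2<r/2\big)\le\alpha/4 .
\end{equation}
The second bound is Chebyshev's inequality. It shows that a linear subspace of
$\R^{d+1}$ of mass above $\alpha/4$ has codimension less than $r$. Set
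\[
\beta=\sigma/(4r),\qquad c_1=\beta/(10r).
\]

\begin{Lemma}\label{lem:weight}
Let $\cG\subseteq\cG_0$ have mass at least $\alpha/2$, and let $V$ be the span of
its vectors $\bx$. In polynomial time one can find either
\begin{enumerate}
\item[a)] a proper subspace $V'\subset V$ with $\Pb(\cG\setminus V')\le2\beta$; or
\item[b)] a matrix $N\succeq0$ of rank at most $r$, with range in $V$, such that
$q=\bx^TN\bx$ satisfies
\begin{align}
\E\Big[1_\cG\,\frac{q}{1+q}\Big]&\le2\beta,\label{eq:w1}\\
\E\Big[1_\cG\,\frac{(y^T\bx)^2}{1+q}\Big]&\ge c_1\,y^T(I+N)^{-1}y
\qquad\text{for all }y\in V.\label{eq:w2}
\end{align}
\end{enumerate}
\end{Lemma}

By \eqref{eq:w1}, few points are downweighted much. By \eqref{eq:w2} and
\eqref{eq:few}, every linear function is visibly nonzero on a constant mass after
reweighting. One regression therefore removes a constant mass of unwanted points.

\subsection{The Overall Algorithm}
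One trial is summarized below. The constant $\delta$ and the bound on the number of
rounds are fixed in Appendix~\ref{app:flats}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm 1: one trial}
\begin{enumerate}
\item Guess $\cG_0$ by Lemma~\ref{lem:filter}, and set $\cG=\cG_0$.
\item For a random, bounded number of rounds, apply Lemma~\ref{lem:weight} to $\cG$.
\begin{enumerate}
\item[a)] If it returns $V'$, replace $\cG$ by $\cG\cap V'$.
\item[b)] If it returns $N=R^TR$, where $R$ has $r$ rows, draw $\hat a$ from an
$(h\delta/4)$-net of the unit ball of $\R^r$. Guess $\hat w$ by
Lemma~\ref{lem:regress} with $z=-\hat a^TR\bx$. Delete from $\cG$ all points with
$\big((\hat w+R^T\hat a)^T\bx\big)^2\ge c_1(1+q)/8$.
\end{enumerate}
\item Add to $\cG$ at most $r$ random input points, and return the affine hull.
\end{enumerate}}}

\medskip
\noindent A trial that exceeds its polynomial time bound after a wrong guess is
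abandoned. The list in Theorem~\ref{thm:flats} collects the outputs of $L^{O(1)}$
independent trials.

\section{Examples}\label{sec:ex}
In this section, we give laws that are regular, and a model that meets all the
conditions of Theorem~\ref{thm:volmin}. The proofs are in Appendix~\ref{app:ex}.
Let $\mathcal U_\theta$ be the law of the equal mixture of $\lfloor\theta K\rfloor$
of the vectors $e_1,\dots,e_K$, chosen uniformly without replacement.

\begin{Prop}\label{prop:reg}
Fix $t$. The following laws are $(\kappa,t)$-regular, with $\kappa$ independent of
the dimension:
\begin{enumerate}
\item[a)] $\lambda$-Lipschitz images of a standard Gaussian vector, for fixed
$\lambda$, if the nonzero eigenvalues of their covariance are at least one;
\item[b)] laws with independent standardized coordinates and uniformly bounded
moments of order $2t$;
\item[c)] $\mathcal U_\theta$, for fixed $\theta\in(0,1)$ and large $K$.
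\end{enumerate}
Moreover, let a law in dimension at most $K$ be $(\kappa,t)$-regular, with
$\E\|\xi\|^{4t}\le K^{O(1)}$. Then $L\ge K^C$ independent samples are
$(O(\kappa),t)$-regular with probability $1-o(1)$, for a constant $C$ independent
of $K$.
\end{Prop}

The coordinates in a) may be dependent, and their moments need not have any known
algebraic form.

\begin{Prop}\label{prop:mix}
For each $\theta\in(0,1/2)$ there are $\epsilon,C>0$ with the following property.
Draw $L\ge K^C$ coefficient vectors independently from $\mathcal U_\theta$, and let
an adversary replace any $\lfloor\epsilon L\rfloor$ or fewer data columns. Then the
algorithm of Theorem~\ref{thm:volmin} returns $A$ with probability $1-o(1)$ as
$K\to\infty$.
\end{Prop}

\begin{Remark}
The range $\theta<1/2$ is the largest possible for a scattering condition. If no
abundance exceeds $2/K$, then $y=\frac2K\one-e_1$ satisfies $S^Ty\ge0$ and
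$\one^Ty=\|y\|=1$. So $S$ is not sufficiently scattered.
\end{Remark}

\section{Conclusion}
We showed that trimmed VolMin can be solved exactly in polynomial time for
noiseless, regular and robustly scattered inliers with heavily populated facets.
The same variance inequality addresses both difficulties raised in~\cite{fu16}: it
lets a filter control the outliers, and it lets a random contraction find the
facets. Stability under inlier noise and a running time with a small exponent
remain open.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of Lemmas~\ref{lem:sub} and~\ref{lem:filter}}
\emph{Proof of Lemma~\ref{lem:sub}}:
Use whitened coordinates of $\cI$. For a unit vector $v$, applying \eqref{eq:reg} to
$(v^T\xi)^2$ gives $\E_\cI(v^T\xi)^4\le9\kappa$. By Cauchy--Schwarz on the omitted
points, $\E_\cB(v^T\xi)^2\ge0.7$ and $|\E_\cB\,v^T\xi|\le0.2$. Hence
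$\Cov_\cB\succeq I/2$.

Since $|\cB|\ge|\cI|/2$, every function $g$ satisfies
$|\E_\cI g-\E_\cB g|\le(2\Var_\cI g)^{1/2}$. Thus
$(\E_\cI g^2)^{1/2}\le(\E_\cB g^2)^{1/2}+3(\Var_\cI g)^{1/2}$. Apply this and
\eqref{eq:reg} to the entries of $\nabla^jf$. With
$n_j^2=\E_\cI\|\nabla^jf\|^2$, we obtain
\[
n_j\le\big(\E_\cB\|\nabla^jf\|^2\big)^{1/2}
+3\Big(\kappa\sum_{i>j}n_i^2\Big)^{1/2}.
\]
Downward induction from $j=t$ gives
$\sum_jn_j^2\le C(\kappa,t)\sum_j\E_\cB\|\nabla^jf\|^2$. Also
$\Var_\cB f\le2\Var_\cI f\le2\kappa\sum_jn_j^2$. Passing to whitened coordinates of
$\cB$ costs a factor of at most $2^t$. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:filter}}:
Put $\zeta=\min\{\sigma,1/(100\kappa)\}$, $n=\lceil8/\alpha^2\rceil$ and
$\pi_0=(\alpha/4)^n$. Choose $Q>2$ with $n/(Q-2)^2\le\zeta/2$, and let
$\pi_1=\zeta\alpha\pi_0/4$. Set $\Lambda_0=\Lambda_1=1$ and, for $2\le j\le t$,
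\[
b_j^2=\kappa'\,(2/\alpha)^{t+1}\,t\,(t!)^2\Lambda_{j-1}^2,\qquad
\Lambda_j^2=(Q+3)^2b_j^2/\pi_1 .
\]

Step 1): The filter starts with the whole input as $\cG$. It whitens $\cG$ and
finds the least $j\le t$ for which some symmetric $T$ with $\|T\|=1$ has
$\E_\cG f^2>\Lambda_j^2$, where $f=\langle\Psi_j,T\rangle$. This is an eigenvalue
problem. If there is no such $j$, then $\cG$ is $\Lambda_t$-tame and the filter
stops. Otherwise it makes one of two moves and repeats.
\begin{enumerate}
\item[(N)] If some interval $[c-Qb_j,c+Qb_j]$ contains the values of $f$ at all but
$\alpha|\cG|/4$ points, delete one point, chosen with probability proportional to
$(f-c)^2$.
\item[(W)] Otherwise, choose $x_0\in\cG$ uniformly and keep only the points with
$|f-f(x_0)|\le Qb_j$.
\end{enumerate}
Each move deletes a point, so there are at most $L$ moves.

Step 2): We analyze the moves made while $\cB=\cI\cap\cG$ has at least
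$(1-\zeta)|\cI|$ points. Then $|\cB|\ge\alpha L/2\ge\alpha|\cG|/2$, so
$\Cov_\cB\preceq(2/\alpha)I$ in the current coordinates. Differentiating
\eqref{eq:appell} in $\xi$ shows that $\nabla^if$ is $j!/(j-i)!$ times the
contraction of $T$ with $\Psi_{j-i}$. By the minimality of $j$, we have
$\E_\cG\|\nabla^if\|^2\le(t!)^2\Lambda_{j-1}^2$ for $i\ge1$.
Lemma~\ref{lem:sub} and the chain rule now give
\[
\Var_\cB f\le\kappa'(2/\alpha)^t\sum_{i\ge1}\E_\cB\|\nabla^if\|^2\le b_j^2 .
\]

In move (N), the interval covers at least half of $\cB$. So $\E_\cB f$ is within
$2b_j$ of it, and $\E_\cB(f-c)^2\le(Q+3)^2b_j^2$. Since $\E_\cG f=0$, we also have
$\E_\cG(f-c)^2>\Lambda_j^2$. The deleted point therefore lies in $\cI$ with
probability at most $\pi_1$.

Move (W) deletes more than $\alpha|\cG|/4\ge\alpha^2L/8$ points, so it occurs at
most $n$ times. Call it good if $|f(x_0)-\E_\cB f|\le2b_j$. By Chebyshev's
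inequality, this has conditional probability at least $\alpha/4$, and a good move
deletes at most $|\cI|/(Q-2)^2$ points of $\cI$.

Step 3): With probability at least $\pi_0$, all these (W) moves are good. They then
delete at most $\zeta|\cI|/2$ points of $\cI$ in total. The (N) moves delete at most
$\pi_1L$ points of $\cI$ in expectation, and so more than $\zeta|\cI|/2$ with
probability at most $\pi_0/2$. Hence, with probability at least $\pi_0/2$, the bound
$|\cB|\ge(1-\zeta)|\cI|$ holds until the filter stops. Lemma~\ref{lem:sub} then
gives $\aff(\cB)=\aff(\cI)$. Take $\Lambda=\Lambda_t$. \hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:dir} and~\ref{lem:regress}}
We first record a classical type of moment bound.

\begin{Lemma}\label{lem:mom}
There are $h,\eta\in(0,1]$, depending only on $\alpha$, with the following property.
If the first $t$ moments of $Z$ are within $\eta$ of those of a standard Gaussian
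variable $g$, then $\Pr(|Z-b|\le h)<\alpha-7\sigma$ for every $b$.
\end{Lemma}

\noindent\emph{Proof}:
Note that $\alpha-7\sigma>\alpha_0$. Let $t=4$. For $|b|>3$, use Chebyshev's
inequality. For $|b|\le3$, the polynomial
\[
p_b(x)=\frac{2+2bx+(b^2-1)(x^2-1)}{3+b^4}
\]
has $p_b(b)=1$ and $\E\,p_b(g)^2=2/(3+b^4)\le2/3$. Markov's inequality for
$p_b(Z)^2$ gives the bound $2/3+O(h+\eta)$, uniformly in $b$.

Now let $t\ge100/\alpha^2$, and put $\Theta=\sqrt t/2$ and $h=1/\Theta$. For
$|\omega|\le\Theta$, Taylor's theorem gives
\[
|\E e^{i\omega Z}-e^{-\omega^2/2}|
\le\eta e^\Theta+\frac{2(\omega^2/2)^{t/2}}{(t/2)!}
\le\eta e^\Theta+2(e/4)^{t/2}\le t^{-1/2}
\]
when $\eta$ is small. The Fej\'er kernel
$\Theta^{-1}\int_{-\Theta}^\Theta(1-|\omega|/\Theta)e^{i\omega x}\,d\omega$ is
nonnegative, and it exceeds $0.9$ for $|x|\le h$. Taking its expectation at
$x=Z-b$ bounds the probability by
$(\sqrt{2\pi}/\Theta+t^{-1/2})/0.9\le7/\sqrt t\le\alpha_0$. \hfill$\square$

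\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:dir}}:
Step 1): Compute the tensors
\[
C_j=\E[\Psi_{j-1}\otimes\xi]\quad(3\le j\le t),\qquad
D_j=\E_\cB\Psi_j\quad(1\le j\le t).
\]
Multiplying \eqref{eq:appell} by $\xi$ and taking expectations yields
$\nabla_\theta\log\E e^{\theta^T\xi}$. So $C_j$ is the $j$th cumulant tensor, and
it is symmetric. Put $\Gamma=\Lambda/\sqrt p$. By \eqref{eq:tame} and
Cauchy--Schwarz,
\begin{equation}\label{eq:flat}
\|D_j\|\le\Gamma,\qquad
\|C_j(w,\cdot,\dots,\cdot)\|\le\Gamma\quad\text{for all unit }w .
\end{equation}
As power series in a scalar $\omega$, up to order $t$,
\[
\E_\cB e^{\omega v^T\xi}
=\exp\Big(\frac{\omega^2}2+\sum_{j\ge3}\langle C_j,v^{\otimes j}\rangle
\frac{\omega^j}{j!}\Big)
\Big(1+\sum_{j\ge1}\langle D_j,v^{\otimes j}\rangle\frac{\omega^j}{j!}\Big).
\]
The first $t$ moments of $v^T\xi$ on $\cB$ are thus fixed polynomials in these inner
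products, and they equal the Gaussian moments when all the inner products vanish.
By Lemma~\ref{lem:mom}, one of the tensors, say $T$ of order $j$, has
$|\langle T,v^{\otimes j}\rangle|\ge c_0$ for a constant $c_0$. Guess which one. If
$j=1$, return $\pm T/\|T\|$ with a random sign.

Step 2): For $j\ge2$, let $W$ be the matrix obtained by contracting $T$ with
$v^{\otimes(j-2)}$. Then $|v^TWv|\ge c_0$, and $\|W\|\le\Gamma$ by
\eqref{eq:flat}. We guess a symmetric $W'$ with $\|W'-W\|_{\rm op}\le c_0/8$. For
$j=2$, take $W'=T$.

For $j\ge3$, let $T(g)=\sum_Jg_JT_J$. Here $J$ ranges over $(j-2)$-tuples of
indices, $T_J$ is the corresponding matrix slice, and $g$ is standard Gaussian. By
\eqref{eq:flat}, $\sum_JT_J^2\preceq\Gamma^2I$. The bound for matrix Gaussian
series~\cite[Theorem~4.1]{tropp} gives
$\Pr(\|T(g)\|_{\rm op}\ge s)\le2d\,e^{-s^2/(2\Gamma^2)}$. For
$s=\Gamma\sqrt{2\log(4d)}$, the symmetric set
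$\Omega=\{g:\|T(g)\|_{\rm op}\le s\}$ therefore has probability at least $1/2$.
Put $\tau=8s/c_0$. Shifting the Gaussian density gives
\[
\Pr\big(g-\tau v^{\otimes(j-2)}\in\Omega\big)
=e^{-\tau^2/2}\,\E_g\big[1_\Omega\cosh(\tau\langle g,v^{\otimes(j-2)}\rangle)\big]
\ge\tfrac12(4d)^{-64\Gamma^2/c_0^2}.
\]
On this event, $W'=T(g)/\tau$ is as required.

Step 3): By Weyl's inequality, $W'$ has at most $8\Gamma^2/c_0^2$ eigenvalues of
magnitude at least $c_0/2$. We have $|v^TW'v|\ge7c_0/8$ and
$\|W'\|_{\rm op}\le2\Gamma$. So the squared norm of the projection of $v$ on the
corresponding eigenvectors is at least $3c_0/(16\Gamma)$. One of them satisfies
$(u^Tv)^2\ge(c_0/(4\Gamma))^3$. Return a random vector of an eigenbasis of $W'$,
with a random sign. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma~\ref{lem:regress}}:
Write $w=(w_0,w')$, and let $\cF'$ be the set in the statement. Start with
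$\hat w'=0$. Suppose that $\rho=\|w'-\hat w'\|$ lies in $(\delta/2,1]$, and put
$v=(w'-\hat w')/\rho$. On $\cF'$, the known residual $z-\hat w'^T\xi$ differs from
$w_0+\rho v^T\xi$ by at most $h\delta/4$.

Divide $\cG_0$ into bins according to the residual, using intervals of length
$h\delta/2$. On the part of $\cF'$ in one bin, $v^T\xi$ lies in an interval of
length $h\delta/\rho\le2h$. Since $\E(w_0+\rho v^T\xi)^2\le2$, all of $\cF'$ except
for mass $\sigma$ lies in a constant number $n$ of bins. The bins in which $\cF'$
has relative size below $\alpha-7\sigma$ hold at most mass $\alpha-7\sigma$ of
$\cF'$. At least mass $2\sigma$ remains. Hence some bin $\cB$ satisfies the
hypothesis of Lemma~\ref{lem:dir} with $p=2\sigma/n$.

Guess $\cB$ as the bin of a random point, guess $u$, and add $(c\delta/2)u$ to
$\hat w'$. This lowers $\rho^2$ by at least $c^2\delta^2/4$. After a constant number
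of steps, $\rho\le\delta/2$. Guess this number, and guess $w_0$ on a grid of spacing
$\delta/2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:weight}}
Starting from $N=0$, we increase
\[
\Phi(N)=\log\det(I+N)-\frac r\beta\,\E\big[1_\cG\log(1+q)\big]
\]
over matrices $N\succeq0$ of rank at most $r$ with range in $V$. We stop when
\eqref{eq:w1} and \eqref{eq:w2} both hold.

Step 1): If \eqref{eq:w1} fails, replace $N$ by $N/2$. The first term falls by at
most $r\log2$. Since $\log\frac{1+q}{1+q/2}\ge\frac q{2(1+q)}$, the penalty falls
by at least $r$. So $\Phi$ rises by more than $1/4$.

Step 2): Suppose that \eqref{eq:w1} holds and \eqref{eq:w2} fails. A generalized
eigenvector gives a violating $y\in V$ with $y^T(I+N)^{-1}y=1$. Replace $N$ by
$N+yy^T$. The first term rises by $\log2$, and the penalty rises by at most
$(r/\beta)c_1=0.1$.

If the rank is now $r+1$, remove the component with the smallest nonzero eigenvalue.
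By interlacing, this eigenvalue is at most the $r$th largest eigenvalue $\lambda_r$
of the old $N$. By \eqref{eq:w1}, the old $q$ is at most one on a mass of at least
$\alpha/2-4\beta>\alpha/4$. Apply \eqref{eq:few} to the projector $\Pi$ on the range
of the old $N$. Some point has $q\le1$ and $\|\Pi\bx\|^2\ge r/2$, so
$\lambda_r\le2/r$. The removal thus costs at most $2/r\le0.02$ in the first term,
and it does not increase the penalty. Again $\Phi$ rises by more than $1/4$.

Step 3): Suppose that $n$ updates have been made, and let $\nu=\|N\|_{\rm op}$. Each
update at most doubles $1+\nu$, so polynomial precision suffices for polynomial $n$.
From $\Phi\ge n/4$ and $\log\det(I+N)\le r\log(1+\nu)$, we get
\[
1+\nu\ge e^{n/(4r)},\qquad
\E\big[1_\cG\log(1+q)\big]\le\beta\log(1+\nu).
\]
By Markov's inequality, the set $\cG'$ of points of $\cG$ with
$1+q\le\sqrt{1+\nu}$ omits at most mass $2\beta$. A top unit eigenvector $u\in V$ of
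$N$ satisfies $(u^T\bx)^2\le\sqrt{1+\nu}/\nu$ on $\cG'$.

The inner products of the vectors $\bx$ are rational numbers of polynomial bit
length. Hence every basis of $V$ chosen from these vectors has least singular value
at least $2^{-\rm poly}$. For a sufficiently large polynomial $n$, it follows that
$\cG'$ contains no basis of $V$. Return its span as $V'$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flats}}\label{app:flats}
Put $c_2=c_1^2/(352\Lambda^2)$, and choose $\delta$ so that
$32\delta^2/c_1\le c_2\sigma/2$. We follow a trial in which all guesses are correct.
Initially $\Pb(\cF\cap\cG)\ge\alpha-\sigma$. We show that
\begin{equation}\label{eq:inv}
\Pb(\cF\cap\cG)\ge\alpha-3\sigma
\end{equation}
holds throughout, and that $\cF\cap\cG$ spans $V$ after a constant number of
rounds. Consider a round in which \eqref{eq:inv} holds and $\cF\cap\cG$ does not
span $V$.

In case a), the codimension of $V$ increases. By \eqref{eq:few}, this happens at
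most $r$ times. These rounds remove a total mass of at most $2\beta r\le\sigma$.

In case b), choose $y\in V$ orthogonal to $\cF\cap\cG$ with $y^T(I+N)^{-1}y=1$. Put
$w=(I+N)^{-1}y$ and $a=Rw$. Then
\[
y=w+R^Ta,\qquad\|w\|^2+\|a\|^2=1 .
\]
With constant probability, $\|\hat a-a\|\le h\delta/4$. On $\cF\cap\cG$ we have
$w^T\bx=-a^TR\bx$, and $\|R\bx\|^2=q$. Therefore $|z-w^T\bx|\le h\delta/4$ on
$\cF\cap\cG\cap\{q\le1\}$. By \eqref{eq:w1}, this set has mass at least
$\alpha-3\sigma-4\beta\ge\alpha-4\sigma$. Lemma~\ref{lem:regress} gives
$\|\hat w-w\|\le\delta$. Define
\[
\phi=\frac{y^T\bx}{\sqrt{1+q}},\qquad
\hat\phi=\frac{(\hat w+R^T\hat a)^T\bx}{\sqrt{1+q}} .
\]
Then $|\phi|\le|w^T\bx|+1$ and $|\phi-\hat\phi|\le|(w-\hat w)^T\bx|+\delta$. With
\eqref{eq:w2} and \eqref{eq:few}, this yields
\[
\E[1_\cG\phi^2]\ge c_1,\qquad\E\phi^4\le88\Lambda^2,\qquad
\E(\phi-\hat\phi)^2\le4\delta^2 .
\]
By Cauchy--Schwarz, $\phi^2\ge c_1/2$ on a subset of $\cG$ of mass at least $c_2$.
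By Markov's inequality, $(\phi-\hat\phi)^2<c_1/8$ outside a set of mass at most
$c_2\sigma/2$. The round deletes the points with $\hat\phi^2\ge c_1/8$. It therefore
deletes mass at least $c_2/2$ from $\cG$. Since $\phi=0$ on $\cF\cap\cG$, it deletes
mass at most $c_2\sigma/2$ from $\cF$. There are at most $2/c_2$ such rounds, and
together they remove mass at most $\sigma$ from $\cF$.

This proves \eqref{eq:inv}. After at most $r+2/c_2$ rounds, whose number we guess,
\[
\aff(\cG)=\aff(\cF\cap\cG)\subseteq\aff(\cF)\subseteq\aff(\cG_0).
\]
By \eqref{eq:few} and \eqref{eq:inv}, the first flat has codimension less than $r$
in the last. Adding fewer than $r$ points of $\cF$ to $\cG$ thus gives $\aff(\cF)$
exactly, and these points can be guessed.

One trial therefore returns $\aff(\cF)$ with probability at least $L^{-C}$, where
the constant $C$ does not depend on $\cF$ or $\cI$. A trial returns only one flat,
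so there are at most $L^C$ distinct flats to be found. By a union bound, $L^{O(1)}$
trials find all of them with probability at least $1-2^{-L}$. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:volmin} and~\ref{thm:facet}}\label{app:main}
\emph{Proof of Theorem~\ref{thm:volmin}}:
Step 1): A sufficiently scattered matrix has rank $K$, since $y$ and $-y$ cannot
both satisfy the conclusion of Definition~\ref{def:ssc} unless $y=0$. Its columns
with $s_i=0$ span $e_i^\perp$. Otherwise some $u\ne0$ with $u_i=0$ and
$\one^Tu\le0$ is orthogonal to them, and $y=e_i+\tau u$ violates the definition for
small $\tau>0$. In particular, i) forces more than $m$ zeros in each row of $S$,
which proves the last sentence of the theorem.

Step 2): Run the algorithm of Theorem~\ref{thm:flats}. By ii), iii) and Step 1, the
list contains $H=\aff(A)$ and the affine hulls of the $K$ facets. A flat that misses
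at most $m$ columns contains a sufficiently scattered set of inliers, and hence
contains $H$. So $H$ is the smallest such flat in the list, and $K=\dim H+1$.

Step 3): Call a closed halfspace of $H$ a \emph{candidate} if its boundary is in the
list and it misses at most $m$ columns. The $K$ facet halfspaces are candidates. By
i), every other candidate has the form $\{As:\one^Ts=1,\ y^Ts\ge0\}$ with
$\one^Ty>\|y\|$. Such a $y$ is interior to the dual of the cone
$\{s:\one^Ts\ge\sqrt{K-1}\,\|s\|\}$. It is therefore strictly positive on the ball
inscribed in the unit simplex.

For the analysis, choose affine coordinates on $H$ in which $\conv(A)$ is regular
and this ball is the unit ball. Each candidate is then $\{u^Tx\le b\}$ with
$\|u\|=1$. We have $b=1$ for the facets and $b>1$ otherwise. All the hyperplanes are
spanned by input points, so $A$ and each $b^2$ are rational of polynomial bit
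length. Thus $b>1$ implies $b\ge1+2^{-\rm poly}$.

Step 4): In the intersection of the candidates, compute an ellipsoid whose volume is
within a factor $e^{-\eta}$ of the maximum. This takes time polynomial in the input
length and in $\log(1/\eta)$~\cite{kt}. In the above coordinates, write the
ellipsoid as $\{c+Ex:\|x\|\le1\}$ with $E\succ0$. The unit ball is feasible, so
$\det E\ge e^{-\eta}$. The facet normals satisfy
\[
\sum_iu_i=0,\qquad\sum_iu_iu_i^T=\frac K{K-1}I,\qquad u_i^Tc+\|Eu_i\|\le1 .
\]
Summing the inequalities gives $\tr E\le K-1$. The eigenvalues of $E$ hence satisfy
$\sum(\lambda-1-\log\lambda)\le\eta$, and $\|E-I\|_{\rm op}\le2\sqrt\eta$ for small
$\eta$. Then $u_i^Tc\le2\sqrt\eta$ for all $i$, so $\|c\|\le2K\sqrt\eta$.

The score $(b-u^Tc)/\|Eu\|$ of a candidate does not depend on the coordinates, so it
can be computed. It equals $b(1\pm O(K\sqrt\eta))$. For $\eta=2^{-\rm poly}$, the
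$K$ distinct candidates with the smallest scores are exactly the facets.
Intersecting their boundaries gives the columns of $A$. \hfill$\square$

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:facet}}:
The list again contains $H$ and the facet hyperplanes. After any $m$ deletions the
inliers still span every facet, so $H$ is found as in Step 2 above. Keep a listed
hyperplane $J$ of $H$ if it contains at least $\alpha L+2m$ columns, and if
$J\setminus J'$ contains more than $2m$ columns for every listed flat
$J'\subsetneq J$. The facet hyperplanes pass this test, because they are
$2m$-spanned.

Let $J$ be another hyperplane with at least $\alpha L+2m$ columns. It contains at
least $\alpha L+m$ inliers. Deleting at most $m$ of them leaves at least $\alpha L$
inliers that span a proper subflat $J'$. This flat is listed, and $J\setminus J'$
contains at most $m$ inliers and $m$ outliers. So $J$ is rejected. \hfill$\square$

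\subsection{Proofs of Propositions~\ref{prop:reg} and~\ref{prop:mix}}\label{app:ex}
\emph{Proof of Proposition~\ref{prop:reg}}:
a) The whitened vector is also a $\lambda$-Lipschitz image of the Gaussian vector.
The Gaussian Poincar\'e inequality gives $\Var f\le\lambda^2\E\|\nabla f\|^2$.

b) For a univariate polynomial $p$ of degree at most $t$ and for $|x|\le2$, Taylor
expansion at $x$ gives
$\Var p(\xi_i)\le\E(p(\xi_i)-p(x))^2\le C\sum_{j\ge1}p^{(j)}(x)^2$. Average over
$x$ drawn from the law of $\xi_i$ restricted to $[-2,2]$, an interval of probability
at least $3/4$. Then apply the Efron--Stein inequality
$\Var f\le\sum_i\E\Var_{\xi_i}f$.

c) Let $\chi\in\{0,1\}^K$ be the indicator of the support, and let $\chi^{ij}$ be
$\chi$ with entries $i$ and $j$ exchanged. The spectral gap of the
Bernoulli--Laplace chain~\cite{ds} gives
\[
\Var f(\chi)\le\frac1{2K}\sum_{i<j}\E\big(f(\chi^{ij})-f(\chi)\big)^2 .
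\]
By Taylor expansion, each square is at most $C(t)$ times the sum of the squared
partial derivatives of $f$ at $\chi$ that involve only $i$ and $j$. Each derivative
occurs for at most $K$ pairs. Finally, $\Cov\chi$ is a multiple of the identity on
$\one^\perp$, and the multiple tends to $\theta(1-\theta)$.

For the last claim, view both sides of \eqref{eq:reg} as quadratic forms in the
nonconstant coefficients of $f$. With probability at least $1/2$ we have
$\|\xi\|^2\le2K$. Taylor expansion at such points shows that the right-hand form has
least eigenvalue at least $K^{-O(1)}$. The entries of both forms are polynomials in
the moments of order at most $2t$. By Chebyshev's inequality, sampling changes them
by at most $K^{O(1)}/\sqrt L$ with probability $1-o(1)$. For $L\ge K^C$, this change
and the new whitening alter $\kappa$ by a bounded factor. \hfill$\square$

\bigskip
\noindent\emph{Proof of Proposition~\ref{prop:mix}}:
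In this proof, constants depend only on $\theta$. Let $y$ satisfy
$\one^Ty\le\|y\|$ and not be a nonnegative multiple of any $e_i$. We claim that
$\Pr(y^T\chi<0)\ge c_\theta>0$ for large $K$.

Let $J$ index the $n$ largest entries of $y$ in magnitude, where $n$ is a large
constant, and let $u$ be the vector of the other entries. Condition on $\chi_i=1$
for $i\in J$ with $y_i<0$, and on $\chi_i=0$ for the rest of $J$. This event has
probability at least $(\theta/2)^n$. The rest of $\chi$ is then uniform with some
density $\theta'=\theta+o(1)$. Put
\[
a=\sum_{i\in J}\max(-y_i,0),\qquad
D=\|y_J\|_1-\|y_J\|\ge(n-\sqrt n)\|u\|_\infty .
\]
The assumption on $y$ gives $\one^Tu\le\|u\|+2a-D$. Hence the conditional mean of
$y^T\chi$ is
\begin{equation}\label{eq:mean}
\mu=-a+\theta'\one^Tu\le\theta'\|u\|-(1-2\theta')a-\theta'D .
\end{equation}

If $u=0$, then $y$ has a negative entry in $J$, and $y^T\chi=-a<0$. Otherwise scale
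so that $\|u\|=1$. The conditional variance is at most one, so Chebyshev's
inequality settles the case $\mu\le-2$. If $\mu>-2$, then \eqref{eq:mean} gives
$\mu\le1$, $a=O(1)$, $\|u\|_\infty=O(1/n)$ and $|\one^Tu|=O(1)$. The centered vector
$\tilde u$ of $u$ then has norm $1-o(1)$, and the conditional variance is
$\theta(1-\theta)+o(1)$. For sampling without replacement, the Kolmogorov distance
to the normal law is at most
$C\|\tilde u\|_3^3/(\sqrt{\theta'(1-\theta')}\,\|\tilde u\|^3)$~\cite{hoglund},
which is $O(1/n)$. Taking $n$ large proves the claim.

By uniform convergence over halfspaces~\cite{vc}, with probability $1-o(1)$ every
such $y$ is negative on at least $c_\theta L/2$ samples. Let
$m=\lfloor\epsilon L\rfloor$ with $\epsilon<c_\theta/4$. The surviving inliers are
then $m$-scattered. If also $\epsilon<1/2-\theta$, condition ii) holds with
$\alpha=1/2$. For sufficiently small $\epsilon$, condition iii) follows from
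Proposition~\ref{prop:reg} and Lemma~\ref{lem:sub}. \hfill$\square$

\end{document}
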